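# A note on the sharpness of a generalized inversion inequality for integer-valued random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal generator of Barabesi and Pratelli rests on an inequality obtained by moving the modulus inside a weighted inversion formula. We ask how much is lost in this step, and we give exact answers for sums of independent Bernoulli random variables and their limits, a class containing the Poisson, Binomial and Hypergeometric distributions. With a constant weight, the bound exceeds the largest probability by a factor of at most $4/\pi$. With the exponential weight given by the saddle point, it exceeds the target probability by a factor of at most $I_0(1)\simeq1.2661$. With the best exponential weight, the factor is at most $\min_{\lambda>0}I_0(\lambda)/\lambda\simeq1.0937$ at every integer, however far in the tails. All three constants are attained. Consequences for rejection algorithms are derived, and the Poisson-Tweedie family shows that log-concavity alone yields no such bound.

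**1. Introduction.** Let $X$ be an integer-valued random variable (r.v.) with probability function (p.f.) $p_X$ and probability generating function (p.g.f.) $G_X(z)=\mathrm E[z^X]$. Barabesi and Pratelli (2012) show that, if $\mathrm E[|g(X)|]<\infty$ and $g(x)\ne0$,

$$p_X(x)=\frac1{2\pi g(x)}\int_{-\pi}^{\pi}e^{-itx}\,\mathrm E[g(X)e^{itX}]\,dt\le\frac1{\pi|g(x)|}\int_0^\pi|\mathrm E[g(X)e^{itX}]|\,dt.\tag{1}$$

Following Devroye (1981), they combine a constant and a quadratic $g$ into a dominating function, whose quality they assess numerically. This leaves open how close to equality (1) can be brought by a weight for which the integrand is available from the p.g.f. We study the weights $g(x)=r^x$, which give

$$p_X(x)\le h(x)=\inf_{r>0}\frac{c(r)}{r^x},\qquad c(r)=\frac1\pi\int_0^\pi|G_X(re^{it})|\,dt.\tag{2}$$

The value $c(1)$ is the height of the flat part of their dominating function.

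Exponential tilting of an inversion integral is classical (Daniels, 1954). The closest earlier work is by Bornemann (2011), who studies $c(r)/(r^xp_X(x))$ as the condition number of the Cauchy integral for a Taylor coefficient. He considers both the optimal radius and the saddle point, and proves that the condition number tends to one as $x\to\infty$ for Hayman-admissible entire functions. This is an asymptotic statement about a fixed function.

Uniform bounds are known for sums of independent Bernoulli r.v.'s. If $c(r)$ is replaced by the larger quantity $G_X(r)$, the loss in (2) is at most $x!(e/x)^x$ (Gurvits, 2008, 2015). This factor is sharp, but grows like $\sqrt{2\pi x}$. Moreover, if $\sigma^2=\mathrm{Var}[X]$, then $c(1)\le e^{-\sigma^2}I_0(\sigma^2)$, where $I_\nu$ is the modified Bessel function (see Baillon *et al.*, 2016), while $\max_xp_X(x)\ge(1+12\sigma^2)^{-1/2}$ (see Bobkov *et al.*, 2022). Applied to the tilted laws, these two estimates bound the loss in (2) by about $1.72$. To our knowledge, the best constants have not been determined.

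We find them for three choices of $r$. The main conclusion is that

$$p_X(x)\le h(x)\le K\,p_X(x),\qquad K=\min_{\lambda>0}\frac{I_0(\lambda)}\lambda=1.09371\ldots,$$

for every such sum and every integer $x$. The proof uses the device of Hoeffding (1956), which reduces extremal problems for Bernoulli sums to Binomial laws. The device does not apply directly to $h(x)$, since an infimum of norms need not be convex. We overcome this by selecting $r$ through a linear condition on four neighbouring probabilities, tuned so as to be exactly optimal in the extremal case.

Section 2 contains the sharp bounds. Section 3 turns them into a generator and illustrates them on the Poisson and Binomial distributions. Section 4 deals with the Poisson-Tweedie distribution, and Section 5 closes with some open questions.

**2. The sharp bounds.** Let $\mathcal B$ be the class of r.v.'s with p.g.f.

$$G_X(z)=Cz^de^{\lambda_+z+\lambda_-/z}\prod_{j\ge1}(1+a_jz)(1+b_j/z),$$

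where $C>0$, $d\in\mathbb Z$, $\lambda_\pm,a_j,b_j\ge0$ and $\sum_j(a_j+b_j)<\infty$. Up to a shift, $X$ is obtained by adding and subtracting independent Bernoulli and Poisson r.v.'s, so its support is an interval of integers. The class contains the Hypergeometric and many combinatorial distributions (see Pitman, 1997).

We call $x$ *interior* if $p_X(x-1)p_X(x+1)>0$. The tilted law $r^xp_X(x)/G_X(r)$ belongs to $\mathcal B$, and its mean increases with $r$ from one end of the support to the other. Thus an interior $x$ has a unique *saddle point* $r_x$, defined by $r_xG_X'(r_x)=xG_X(r_x)$.

It is convenient to normalize. Let $\mathcal F$ be the set of Laurent polynomials

$$F(z)=\sum_jf_jz^j=Cz^d\prod_{j=1}^n(z+u_j),\qquad C,u_j>0,\quad n\ge0,$$

with $f_0=1$ and $f_{\pm1}\le1$, and put $\|F\|=\pi^{-1}\int_0^\pi|F(e^{it})|\,dt$. Newton's inequalities give $f_j^2>f_{j-1}f_{j+1}$ whenever $f_j>0$. Hence the coefficients decrease on both sides of $f_0$, and $f_1f_{-1}<1$. The reflection $F(z)\mapsto F(1/z)$ preserves $\mathcal F$ and the norm.

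We say that $F$ is *binomial* if it equals

$$F_{k,m,r}(z)=\binom nk^{-1}(rz)^{-k}(1+rz)^n,\qquad n=k+m,$$

for some integers $k,m\ge0$ and some $r>0$. In this case its reflection is $F_{m,k,1/r}$, and

$$f_1=\frac{mr}{k+1},\quad f_2=f_1\frac{(m-1)r}{k+2},\quad f_{-1}=\frac k{(m+1)r},\quad f_{-2}=f_{-1}\frac{k-1}{(m+2)r}.\tag{3}$$

For a binomial $F$ we always write $N=n+1$, $p=r/(1+r)$ and $q=1-p$. The first result is the form of Hoeffding's reduction that we need.

**Result 1.** Let $\Psi$ be a real convex function and $\ell$ a linear functional on the real Laurent polynomials, and let $F\in\mathcal F$. In each of the following cases there is an $F^*\in\mathcal F$ with $\Psi(F)\le\Psi(F^*)$ and with the stated property.

(a) If $f_1=1$: $F^*$ is binomial and $f_1^*=1$.

(b) If $\ell(F)=0$, and $\ell$ vanishes at no element of $\mathcal F$ with $\max(f_1,f_{-1})=1$: $F^*$ is binomial and $\ell(F^*)=0$.

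(c) With no further assumption: $F^*=1$ or $\max(f_1^*,f_{-1}^*)=1$.

**Proof.** Fix $L$ such that the exponents of $F$ lie in $[-L,L]$. Let $S$ consist of the elements of $\mathcal F$ with exponents in this range, subject to $f_1=1$ in case (a) and to $\ell=0$ in case (b). The set $S$ is bounded, and it is closed by Hurwitz's theorem. Among the maximizers of $\Psi$ on $S$, let $F^*$ maximize $\sum_jf_j^2$. Then no $D\ne0$ satisfies $F^*\pm D\in S$. Indeed, both points would be maximizers by convexity, and one of them would have a larger sum of squares.

In cases (a) and (b), suppose that $F^*(z)=Q(z)(z+u)(z+v)$ with distinct $u,v>0$. The products $QW$, with $W$ a real polynomial of degree at most two, form a three-dimensional space. It contains some $D\ne0$ whose constant coefficient vanishes, and for which also the coefficient of $z$ vanishes in case (a), or $\ell(D)=0$ in case (b).

For small $\varepsilon$, the quadratics $(z+u)(z+v)\pm\varepsilon W(z)$ still have a positive leading coefficient and two negative zeros. The remaining constraints are strict at $F^*$, since $f_{-1}^*<1$ in case (a) and $f_{\pm1}^*<1$ in case (b). Thus $F^*\pm\varepsilon D\in S$, a contradiction. Hence $F^*$ is binomial.

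In case (c), suppose that $f_{\pm1}^*<1$ and $F^*(z)=Q(z)(z+u)$ with $u>0$. The same contradiction follows by taking $W$ of degree at most one and requiring only that the constant coefficient of $D$ vanish. $\square$

We next need two accurate estimates in the binomial case. Let $B(y)=\sqrt{2\pi y}\,e^{-y}I_0(y)$, with $B(\infty)=1$. The power series of $I_0$ gives

$$B(2)<1.094,\qquad B(5/2)<1.071,\qquad B(3)<1.056.\tag{4}$$

**Result 2.** (a) The function $B$ decreases on $[1,\infty]$. If $n\ge1$, $r\le1$ and $y=-\frac N2\log(1-2p)$, then $y\ge Np$ and

$$\|F_{k,m,r}\|\le\frac{B(y)}{\sqrt{2\pi(n+1/2)}\,\binom nkp^{k+1/2}q^{m+1/2}}.\tag{5}$$

(b) Let $n\ge3$ and $s=nr$. If $(1-1/n)s\le\lambda\le s\le2$, then $\|F_{1,n-1,r}\|\le I_0(\lambda)/\lambda$.

**Proof.** (a) The ratio $\rho=I_1/I_0$ satisfies $\rho'=1-\rho/y-\rho^2$. Hence $B'/B=\rho-1+1/(2y)$ has derivative $-1/(4y^2)$ at each of its zeros. It is negative at $y=1$, because $I_1(1)<I_0(1)/2$, and so it stays negative afterwards. The inequality $y\ge Np$ is immediate.

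We have $\|F_{k,m,r}\|=J/(\binom nkp^kq^m)$, where $J=\pi^{-1}\int_0^\pi|q+pe^{it}|^n\,dt$. For $p<1/2$, put $e^{-\xi}=1-2p$. Then $|q+pe^{it}|^2=e^{-\xi}(\cosh\xi+\sinh\xi\cos t)$, and Laplace's integral for the Legendre function gives $J=e^{-n\xi/2}P_{n/2}(\cosh\xi)$. By the Legendre and Bessel equations, $w_1=\sqrt{\sinh\xi}\,P_{n/2}(\cosh\xi)$ and $w_2=\sqrt\xi\,I_0(N\xi/2)$ satisfy

$$w_1''=\frac14\Big(N^2-\frac1{\sinh^2\xi}\Big)w_1,\qquad w_2''=\frac14\Big(N^2-\frac1{\xi^2}\Big)w_2.$$

The Wronskian $w_2^2(w_1/w_2)'$ vanishes at $\xi=0$ and has a positive derivative. Therefore $w_1/w_2=\sqrt{2\pi Npq}\,J/B(y)$ increases with $p$. Comparison with the limit at $p=1/2$ yields

$$\frac{\sqrt{pq}\,J}{B(y)}\le\frac1{2\pi}\int_0^\pi\cos^n(t/2)\,dt=\frac{\Gamma((n+1)/2)}{2\sqrt\pi\,\Gamma(n/2+1)}\le\frac1{\sqrt{2\pi(n+1/2)}}.$$

The last step uses $\Gamma(x+1)/\Gamma(x+1/2)>\sqrt{x+1/4}$ for $x>0$ (Watson, 1959). This proves (5).

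(b) Since $r\le2/3$, Parseval's identity for $(1+rz)^{n/2}$ gives

$$\|F_{1,n-1,r}\|=\sum_{j\ge0}T_j,\qquad T_j=\frac{s^{2j-1}}{4^j(j!)^2}\prod_{l=1}^{j-1}\Big(1-\frac{2l}n\Big)^2.$$

On the other hand, $I_0(\lambda)/\lambda=\sum_{j\ge0}S_j$ with $S_j=\lambda^{2j-1}/(4^j(j!)^2)$. As $1/s+s/4$ decreases on $(0,2]$, we have $T_0+T_1\le S_0+S_1$. For $1\le l<n$ we have $|1-2l/n|\le(1-1/n)^2$, whence

$$T_j\le(1-1/n)^{2j-3}S_j,\qquad 2\le j\le n.$$

Finally, $T_{j+1}\le r^2T_j\le\frac49T_j$ for $j\ge n$, so that $\sum_{j\ge n}T_j\le\frac95(1-1/n)^nS_n<S_n$. $\square$

In what follows, Stirling's formula is used in the form

$$\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{\omega(x)},\qquad\frac1{12x}-\frac1{360x^3}<\omega(x)<\frac1{12x}.\tag{6}$$

The first sharp bound concerns an arbitrary fixed tilt. For $r=1$ it compares the constant of Barabesi and Pratelli with the largest probability.

**Result 3.** If $X\in\mathcal B$ and $r>0$, then

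$$\max_xr^xp_X(x)\le c(r)\le\frac4\pi\max_xr^xp_X(x).$$

The upper bound is attained by the symmetric Bernoulli law with $r=1$.

**Proof.** The lower bound is (2). We first show that $\|F\|\le4/\pi$ on $\mathcal F$. By Result 1(c), reflection and Result 1(a), it suffices to consider a binomial $F$ with $f_1=1$, that is, with $m\ge1$ and $r=(k+1)/m$. Passing to $zF(1/z)$ exchanges $k+1$ and $m$, so we may assume $k+1\le m$.

If $k=0$, then $F=(1+z/n)^n$. Its norm is $4/\pi$ for $n=1$, which gives the equality case, and $5/4$ for $n=2$. For $n\ge3$, Result 2(b) with $s=\lambda=1$ gives $\|F\|=\|F_{1,n-1,1/n}\|\le I_0(1)<4/\pi$.

If $k\ge1$, then $N\ge4$ and $Np=k+1\ge2$. By (6),

$$\binom nkp^kq^m=\binom N{k+1}p^{k+1}q^m\ge\frac{e^{-1/12}}{\sqrt{2\pi Npq}}.$$

Hence (4) and (5) give $\|F\|\le B(2)\sqrt{8/7}\,e^{1/12}<1.272<4/\pi$.

Now let $G_X$ be a Laurent polynomial and let $x$ maximize $r^xp_X(x)$. Then

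$$F(z)=\frac{G_X(rz)}{p_X(x)(rz)^x}\tag{7}$$

belongs to $\mathcal F$ and has norm $c(r)/(r^xp_X(x))$, which proves the claim in this case. Every p.g.f. in $\mathcal B$ is a locally uniform limit of such Laurent polynomials on $\mathbb C\setminus\{0\}$. Along such a sequence $c(r)$ converges, and $r^xp_X(x)$ converges uniformly in $x$. The general case follows. $\square$

We now let the tilt depend on $x$.

**Result 4.** Let $X\in\mathcal B$. For every interior $x$,

$$c(r_x)\,r_x^{-x}\le I_0(1)\,p_X(x),\tag{8}$$

and for every $x\in\mathbb Z$,

$$p_X(x)\le h(x)\le K\,p_X(x).\tag{9}$$

Both upper bounds are attained at $x=1$ by every Poisson law.

**Proof.** The minimum defining $K$ is attained at the unique positive root $\lambda_0$ of $\lambda I_1(\lambda)=I_0(\lambda)$, and $1.60<\lambda_0<1.61$. Define $\beta$ by

$$\frac{\lambda_0^2}2\Big(1-\frac{\beta\lambda_0}3\Big)=1,\tag{10}$$

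so that $2/5<\beta<3/7$. Consider the linear functionals

$$\ell_1(F)=\sum_jjf_j,\qquad\ell_2(F)=f_1-f_{-1}-\beta(f_2-f_{-2}).$$

We shall prove that, for $F\in\mathcal F$,

$$\ell_1(F)=0\ \Rightarrow\ \|F\|\le I_0(1),\qquad\ell_2(F)=0\ \Rightarrow\ \|F\|\le K.\tag{11}$$

Both functionals change sign under reflection. Along the family $F(e^\tau z)$, their derivatives in $\tau$ are $\sum_jj^2f_j$ and $f_1+f_{-1}-2\beta(f_2+f_{-2})$, evaluated at the current coefficients. Thus, unless $F=1$, both increase strictly as long as the family stays in $\mathcal F$.

*Step 1: both functionals are positive when $f_1=1$.* By Result 1(a), with $\Psi=-\ell_1$ or $\Psi=-\ell_2$, we may assume that $F$ is binomial with $r=(k+1)/m$. Then $\ell_1(F)=F(1)(np-k)=F(1)m/N>0$, in agreement with the mode rule of Darroch (1964). With $u=1/(k+1)$ and $v=1/m$, (3) gives

$$\frac{f_2-f_{-2}}{1-f_{-1}}=1+\frac{2(1-u)}{1+2v}-\frac{1+v}{1+u}\le2-u.$$

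Hence $\ell_2(F)\ge(1-2\beta)(1-f_{-1})>0$. By reflection, both functionals are negative when $f_{-1}=1$.

*Step 2: reduction.* By Step 1, Result 1(b) and reflection, it suffices to prove (11) for $F=F_{k,m,r}$ with $f_{\pm1}<1$ and $k\le m$. If $k=0<m$, neither functional vanishes. If $k=m$, then $F=1$ or, by monotonicity, $r=1$. In either case $F\ge0$ on the unit circle and $\|F\|=f_0=1$. There remains the case $1\le k<m$, in which $r<(k+1)/m\le1$.

*Step 3: the functional $\ell_1$.* Here $p=k/n$. If $k=1$, then $nr=n/(n-1)$, and Result 2(b) with $\lambda=1$ gives $\|F\|\le I_0(1)$. If $k\ge2$, then $y\ge2$, and (6) gives $\binom nkp^kq^m\ge e^{-1/12}(2\pi npq)^{-1/2}$. By (5), $\|F\|\le B(2)e^{1/12}<1.19<I_0(1)$.

*Step 4: the functional $\ell_2$ when $k=1$.* Put $s=nr$ and $\varepsilon=1/n$. Then $F\in\mathcal F$ for $1\le s\le2/(1-\varepsilon)$, and $s\,\ell_2(F)=\Phi(s)-1$, where

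$$\Phi(s)=\frac{(1-\varepsilon)s^2}2\Big(1-\frac{\beta(1-2\varepsilon)s}3\Big).$$

From (10),

$$\Phi(\lambda_0)=(1-\varepsilon)\big(1+(\lambda_0^2-2)\varepsilon\big)<1,\qquad\Phi\Big(\frac{\lambda_0}{1-\varepsilon}\Big)>\frac1{1-\varepsilon}>1.$$

With $\delta=1-2\varepsilon\in(0,1)$, we also have $\Phi(2)=(1+\delta)(1-2\beta\delta/3)>1$. By monotonicity, the zero of $\ell_2$ satisfies $(1-\varepsilon)s<\lambda_0<s<2$. Result 2(b) gives $\|F\|\le I_0(\lambda_0)/\lambda_0=K$.

*Step 5: the functional $\ell_2$ when $2\le k<m$.* Now $N\ge6$. Put $\bar k=k+1/2$, $\bar m=m+1/2$ and $r=(\bar k/\bar m)e^\tau$. We first locate the zero of $\ell_2$. At $\tau=0$, with $u=1/(2\bar k)$ and $v=1/(2\bar m)$, (3) reads

$$f_1=\frac{1-v}{1+u},\quad f_2=f_1\frac{1-3v}{1+3u},\quad f_{-1}=\frac{1-u}{1+v},\quad f_{-2}=f_{-1}\frac{1-3u}{1+3v}.$$

Since $0<v<u\le1/5$, we have $f_{-1}<f_1<1$ and

$$\frac{f_2-f_{-2}}{f_1-f_{-1}}=\frac{10-9(u^2+v^2)}{(1+3u)(1+3v)}>3>\frac1\beta.$$

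Thus $\ell_2<0$ at $\tau=0$. At the zero of $\ell_2$ we therefore have $\tau>0$, $f_{-1}<k/\bar k$ and $f_1/f_{-1}>e^{2\tau}$.

The ratios $\rho_\pm=f_{\pm2}/f_{\pm1}^2$ do not depend on $r$. They are

$$\rho_+=\frac{(m-1)(k+1)}{m(k+2)},\qquad\rho_-=\frac{(m+1)(k-1)}{(m+2)k},$$

so that $\rho_+\le(k+1)/(k+2)$ and $\rho_+-\rho_-\le2/(k(k+2))$. The equation $\ell_2=0$ can be written as

$$(f_1-f_{-1})\big[1-\beta\rho_+(f_1+f_{-1})\big]=\beta f_{-1}^2(\rho_+-\rho_-).$$

As $\beta<3/7$, the square bracket is at least $(k+8)/(7(k+2))$. Consequently,

$$2\tau<\frac{f_1}{f_{-1}}-1\le\frac6{\bar k(k+8)}\le\frac{0.6}{\bar k}.$$

We now estimate the denominator of (5). As a function of $\tau$, $-\log(p^{\bar k}q^{\bar m})$ is stationary at zero. Up to the zero of $\ell_2$, its second derivative satisfies $Npq<k+1\le1.2\,\bar k$, because $f_1<1$. Its total increase is therefore at most $0.054/\bar k$. Moreover, (6) and the duplication formula give

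$$\binom nk\Big(\frac{\bar k}N\Big)^{\bar k}\Big(\frac{\bar m}N\Big)^{\bar m}=\frac{e^{\omega(N)+\eta(\bar k)+\eta(\bar m)}}{\sqrt{2\pi N}},\qquad\eta(x)=\omega(x)-\omega(2x).$$

Here $\omega(N)>0.083/N$, and $\eta(x)>0.041/x$ for $x\ge5/2$. Since $\bar m<N$ and $\frac12\log\frac{2N}{2N-1}<0.273/N$, (5) yields

$$\log\frac{\|F\|}{B(y)}\le\frac{0.054-0.041}{\bar k}+\frac{0.273-0.083-0.041}N\le0.0052+\frac{0.15}N.$$

Finally, $p>5/(2N)$, so $y>-\frac N2\log(1-5/N)$. The last expression decreases in $N$, always exceeds $5/2$, and exceeds $3$ for $N\le15$. By (4),

$$\|F\|\le\begin{cases}1.056\,e^{0.0302},&6\le N\le15,\\[2pt]1.071\,e^{0.0146},&N\ge16.\end{cases}$$

Both numbers are smaller than $1.09<K$. This completes the proof of (11).

*Step 6: return to $X$.* Let $G_X$ be a Laurent polynomial and let $x$ be interior. The function (7) belongs to $\mathcal F$ for

$$\frac{p_X(x-1)}{p_X(x)}\le r\le\frac{p_X(x)}{p_X(x+1)},\tag{12}$$

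with $f_{-1}=1$ at the left end and $f_1=1$ at the right end. By Step 1, each functional vanishes somewhere in this interval, and the zero of $\ell_1$ is $r_x$. Thus (11) gives (8) and (9).

For a general $X\in\mathcal B$, approximate $G_X$ as in Result 3. The intervals (12) converge to a compact subinterval of $(0,\infty)$, so the selected tilts converge along a subsequence. Both inequalities pass to the limit, and so does the saddle-point equation.

If $x$ is not interior, the support lies in $[x,\infty)$ or in $(-\infty,x]$. Then $c(r)r^{-x}\le G_X(r)r^{-x}\to p_X(x)$ as $r\to0$ or $r\to\infty$ respectively, and $h(x)=p_X(x)$.

For the Poisson law with mean $\lambda$, $c(r)=e^{-\lambda}I_0(\lambda r)$. Hence $c(r)/(rp_X(1))=I_0(\lambda r)/(\lambda r)$ and $r_1=1/\lambda$, which gives both equality cases. $\square$

Results 3 and 4 are unaffected by normalizing constants. In the terminology of Bornemann (2011), Result 4 therefore states that every nonzero Taylor coefficient of every function $Cz^de^{\lambda z}\prod_j(1+a_jz)$, with $\lambda,a_j\ge0$, has optimal condition number at most $K$. This covers the Fredholm determinants $\det(I+zT)$ of positive trace-class operators. The saddle point, which requires values of the p.g.f. on the positive axis only, already guarantees a condition number of at most $I_0(1)$.

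**3. Application to random variate generation.** Let $R$ be a finite set of tilts with $\min R<1<\max R$, and put $h_R(x)=\min_{r\in R}c(r)r^{-x}$. This function dominates $p_X$ and consists of at most $|R|$ geometric pieces. It leads to the following algorithm.

```
compute c(r) for r in R and the masses of the pieces of h_R
repeat
     select a piece with probability proportional to its mass
     generate X on that piece, with p.f. proportional to h_R
     generate U uniformly on [0,1]
until U h_R(X) ≤ p_X(X)
return X
```

As in Barabesi and Pratelli (2012), integrals are regarded as exactly computable, and the expected complexity is the mean number of iterations $A_R=\sum_xh_R(x)$.

Piecewise geometric dominating functions are standard for log-concave laws whose p.f. and mode are given (Devroye, 1987, Hörmann, 1994). Here the set-up uses the p.g.f. alone. By Result 3, $h_R$ is everywhere within a factor $4/\pi$ of the smallest dominating function of the form $\min_{r\in R}C_rr^{-x}$. The next result describes what can be achieved by choosing $R$.

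**Result 5.** Let $X\in\mathcal B$ have variance $\sigma^2$, and let $A=\inf_RA_R$. Then $A=\sum_xh(x)\le K$. As $\sigma\to\infty$, uniformly over $\mathcal B$,

$$A\le1+\frac{1+o(1)}{12\sigma^2},$$

with equality for the Poisson laws. Moreover, $A_R\to2/\sqrt\pi$ for $R=\{e^{-\sqrt2/\sigma},1,e^{\sqrt2/\sigma}\}$.

**Proof.** Let $R$ increase to a dense subset of $(0,\infty)$. Dominated convergence gives $A=\sum_xh(x)$, and (9) gives $A\le K$.

Let $\phi$, $\mu$, $v$ and $\kappa$ be the characteristic function, mean, variance and third cumulant of the law tilted by $r$. For a Bernoulli summand, $|q+pe^{it}|\le e^{-pq(1-\cos t)}$, and the derivatives of $\log(q+pe^{it})$ of orders two to five are $O(pq)$ on $|t|\le1$. Poisson summands satisfy the same estimates, with their variance in place of $pq$. Summing, we obtain $|\kappa|\le v$, $|\phi(t)|\le e^{-v(1-\cos t)}$ and, for $|t|\le1$,

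$$\log|\phi(t)|=-\frac{vt^2}2+O(vt^4),\qquad\arg\phi(t)=\mu t-\frac{\kappa t^3}6+O(v|t|^5),$$

with absolute constants. In particular, $c(r)/G_X(r)\sim(2\pi v)^{-1/2}$ as $v\to\infty$. The derivatives of $\mu$ and $v$ with respect to $\log r$ are $v$ and $\kappa$, so that

$$|v-\sigma^2|\le|\mu-\mathrm E[X]|,\qquad|\log(v/\sigma^2)|\le|\log r|.\tag{13}$$

For an interior $x$, choose $r$ such that $\mu-\kappa/(2v)=x$. This is possible by continuity, since $|\kappa/(2v)|\le1/2$. With $\psi(t)=\arg\phi(t)-xt$, the identity in (1) gives

$$1-\frac{r^xp_X(x)}{c(r)}=\frac{\int_0^\pi|\phi(t)|(1-\cos\psi(t))\,dt}{\int_0^\pi|\phi(t)|\,dt}.$$

The range $t>1$ makes an exponentially small contribution as $v\to\infty$. For $t=u/\sqrt v\le1$ we have $\sqrt v\,|\psi(t)|\le|u^3-3u|/6+O(u^5/v)$. Now $1-\cos\psi\le\psi^2/2$, and $\mathrm E[(Z^3-3Z)^2]=6$ for a standard Normal r.v. $Z$. Dominated convergence therefore gives $h(x)/p_X(x)\le1+(1+o(1))/(12v)$.

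By (13), $v\sim\sigma^2$ uniformly for $|x-\mathrm E[X]|\le\sigma^{7/4}$. The other integers have total probability $O(\sigma^{-3})$, because the fourth central moment is at most $3\sigma^4+\sigma^2$. By (9) they contribute $O(\sigma^{-3})$ to $A-1$, while non-interior points contribute nothing. The asymptotic upper bound follows.

For a Poisson law, $h(x)/p_X(x)=x!\min_sI_0(s)s^{-x}$ when $x\ge1$. The minimizer solves $sI_1(s)/I_0(s)=x$, so $s=x+1/2+O(1/x)$. From (6) and $B(s)=1+1/(8s)+O(s^{-2})$, the ratio equals $1+1/(12x)+O(x^{-2})$. Averaging over $x$ gives the asserted equality.

Finally, for $\log r=\pm\sqrt2/\sigma$, (13) gives $v\sim\sigma^2$ and $G_X(r)r^{-\mathrm E[X]}\to e$. Thus, uniformly in $x$,

$$h_R(x)\sim\frac1{\sigma\sqrt{2\pi}}\min\big(1,e^{1-\sqrt2|x-\mathrm E[X]|/\sigma}\big),$$

and the sum of the right-hand side tends to $2/\sqrt\pi$. $\square$

The value $2/\sqrt\pi\simeq1.13$ is the familiar constant of three-tangent rejection for the Normal law (see Hörmann *et al.*, 2004). It is reached here with three set-up integrals, whereas the two integrals of Barabesi and Pratelli (2012) lead to the limit $1.57$.

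Table I reports the pointwise losses for the Poisson and Binomial distributions. They are invariant under tilting, and hence do not depend on the Poisson mean or on the Binomial success probability.

**Table I.** Ratio of the bound $c(r)r^{-x}$ to $p_X(x)$.

| Distribution | Tilt | $x=1$ | $x=2$ | $x=3$ | $x=4$ | $x=5$ |
|---|---|---|---|---|---|---|
| Poisson | saddle point | 1.266 | 1.140 | 1.085 | 1.060 | 1.046 |
| | optimal | 1.094 | 1.051 | 1.032 | 1.023 | 1.018 |
| Binomial, $n=10$ | saddle point | 1.192 | 1.059 | 1.018 | 1.004 | 1.000 |
| | optimal | 1.064 | 1.021 | 1.007 | 1.001 | 1.000 |

**4. The case of the Poisson-Tweedie distribution.** The family which motivated Barabesi and Pratelli (2012) shows that the assumption $X\in\mathcal B$ cannot simply be dropped. Its p.g.f. is

$$G_X(z)=\exp\{(b/a)[(1-\gamma)^a-(1-\gamma z)^a]\},$$

and the infimum in (2) is now restricted to the tilts with $G_X(r)<\infty$.

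Let $0<a<1$, $b>0$ and $0<\gamma<1$. The admissible tilts are $r\le1/\gamma$, and $c(r)\ge p_X(0)$ by (2). Hence $h(x)\ge p_X(0)\gamma^x$ for $x\ge0$. On the other hand, $G_X(1/\gamma)<\infty$ forces $p_X(x)\gamma^{-x}\to0$. Therefore $h(x)/p_X(x)\to\infty$. Moreover, $A\ge e^{-b/a}/(1-\gamma)$, which diverges as $\gamma\to1$.

The limiting case $a=0$, $b=1$ is the Geometric distribution, which is log-concave. Put $M(s)=\pi^{-1}\int_0^\pi|1-se^{it}|^{-1}\,dt$, so that $M\ge1$ and $M(s)\to\infty$ as $s\to1$. Then

$$\frac{c(1)}{\max_xp_X(x)}=M(\gamma),\qquad\frac{h(x)}{p_X(x)}=\inf_{0<s<1}\frac{M(s)}{s^x}.$$

The first ratio diverges as $\gamma\to1$, and the second as $x\to\infty$. Thus neither Result 3 nor Result 4 extends to all log-concave laws, whatever the constants.

**5. Conclusions and future directions.** For Bernoulli sums and their limits, the generalized inversion inequality with an exponential weight determines every probability to within $9.4\%$. The worst case is the Poisson probability of exactly one event. The same reduction gives the exact losses $I_0(1)$ at the saddle point and $4/\pi$ at the mode for a fixed tilt.

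Two questions remain open. The bound $A\le K$ averages a pointwise inequality, and we have not determined the exact supremum of $A$ over $\mathcal B$; a Poisson law is the natural candidate. It would also be useful to know whether a quadratic times an exponential weight, which requires only two derivatives of the p.g.f., restores a universal constant for all log-concave laws.
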